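\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathsf{E}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\toL}{\stackrel{\mathcal{L}}{\rightarrow}}

\title{\bf Shapley Curves: A Normal-Equation Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Miftachov, Keilbar and H\"ardle derived the convergence rate and the Gaussian limits of two estimators of Shapley curves from the asymptotic theories of local linear regression and marginal integration. We give one short, self-contained proof for both estimators that uses neither theory. A counting argument bounds the local Gram matrix from below, and the first normal equation then reduces each component of the error to an average of independent variables. The limit theorems allow kernels with only two moments. We also correct the variance constant and supply some hypotheses without which the original statements are false.
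\end{abstract}

\section{Introduction}

A flexible regression fit is easier to use when its value at a point can be divided among the covariates. The \emph{Shapley value} of cooperative game theory \citep{shapley} has become a standard rule for this division \citep{ll}. Applied to the true regression function, the rule defines one function for each covariate. \citet{mkh}, henceforth MKH, call these functions \emph{Shapley curves}.

Most work on inference for Shapley values concerns global summaries. \citet{wf} treat measures of predictiveness, and \citet{gnasso} treats a loss-based conditional importance. \citet{wss} study moments of the curve built from marginal expectations, and also bound the risk of learning that curve. MKH study the conditional curve itself. Their \emph{component-based} estimator fits a local linear regression on every subset of the $d$ covariates, while their \emph{integration-based} estimator integrates a single fit. Their main result, stated as Proposition~1, Theorem~2 and Theorem~5, is that both have mean integrated squared error (MISE) of order $n^{-4/(4+d)}$ and are asymptotically normal, with equal variances and different biases.

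The proof of MKH is the only one we know. It delegates the work to three sources. The rate comes from \citet{fan}, who treats one covariate. The bias and variance come from \citet{rw}, who expand and invert the local Gram matrix for a compactly supported kernel. The integrated fits are handled by the marginal integration analysis of \citet{ln}, written for two covariates, which compares the fit with an estimator that knows the design density.

The aim of this paper is to replace all three by one argument. In the first normal equation of the fit, the coefficient of the intercept is the design density and the other coefficients are zero, up to errors whose mean is of the order of the bandwidth $h$. A crude $o(h)$ bound on the error of the whole fit therefore determines the intercept up to $o(h^2)$. This is a bound on expectations, so it can be integrated, and point values and marginal integrals become cases of a single lemma. We need no limit of the Gram matrix, no expansion of its inverse and no rate of uniform convergence. Beyond elementary facts, we use only Chernoff's binomial inequality and Lyapunov's central limit theorem.

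Several ingredients are familiar. The link between local linear fitting and the local centre of mass of the design is discussed by \citet{sg} and \citet{mm}. Deriving risk bounds from the smallest eigenvalue of the Gram matrix is standard \citep[Section~1.6]{tsy}; see \citet{at} for random designs. Counting design points in small cubes is also standard; see, for example, \citet{stm}. \citet{newey} studies integrals of kernel estimators by linearization. Recently, \citet[Lemma~A.2]{hartog} bounded integrals of the local linear error for a uniform kernel and a measure with bounded density. What we add is the use of the first normal equation in mean along a slice of the support, up to its boundary.

Section~\ref{sec:pop} writes the curves as integrals over such slices. Section~\ref{sec:est} states the results, and Remark~\ref{rem:compare} lists the repairs that the original statements need. Section~\ref{sec:concl} concludes. The complete proof is in Appendix~\ref{app:proofs}. Appendix~\ref{app:further}, on which that proof does not depend, treats other readings of the MISE and gives the counterexamples.

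\section{Shapley Curves as Integrals over Slices}\label{sec:pop}

\subsection{Model and Notation}

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y)\in\R^d\times\R$, where
\[
Y=m(X)+\varepsilon,\qquad \E(\varepsilon\mid X)=0,\qquad \E(\varepsilon^2\mid X=z)=\sigma^2(z).
\]
The density $f$ of $X$ is set to zero outside the support $\X$. For $s\subseteq N=\{1,\ldots,d\}$, the coordinates of $z$ inside and outside $s$ form $z_s$ and $z_{-s}$, and $f_s(z_s)=\int f(z)\,dz_{-s}$. A function is $C^2$ on $\X$ if its restriction to $\X$ has a twice continuously differentiable extension to a neighbourhood of $\X$.

We write $\I$ for an indicator, $\Delta$ for the Laplacian and $|\cdot|$ for the Euclidean norm. For a random vector, $\|W\|=(\E|W|^2)^{1/2}$. Cubes have sides parallel to the axes. The positive constants $c$ and $C$ may change from line to line and do not depend on $n$ or $z$.

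\subsection{Population Curves}

For $x\in\X$ with $0<f_s(x_s)<\infty$, let $\nu_s$ be the law of $X$ given $X_s=x_s$. It equals $f(z)\,dz_{-s}/f_s(x_s)$ on the slice $\{z\in\X:z_s=x_s\}$. In particular, $\nu_N$ is the point mass at $x$ and $\nu_\emptyset$ is the law of $X$. The Shapley curve of variable $j$ is
\begin{equation}\label{eq:phi}
\phi_j(x)=\sum_{s\subseteq N}\omega_{j,s}\,m_s(x_s),\qquad m_s(x_s)=\int m\,d\nu_s,
\end{equation}
where $\omega_{j,s\cup\{j\}}=-\omega_{j,s}=\frac1d\binom{d-1}{|s|}^{-1}$ for $j\notin s$. The proof uses only that $\omega_{j,N}=1/d$ and $\sum_s|\omega_{j,s}|=2$.

An interior point $x$ has \emph{transversal slices} if
\begin{equation}\label{eq:trans}
\nu_s\{z:\operatorname{dist}(z,\partial\X)\le t\}\le Ct\qquad\text{for all }t>0\text{ and }s\subseteq N.
\end{equation}

\subsection{Examples}

In both examples $f$ and $m$ are $C^2$ on $\X$, and $f$ is positive there.

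\subsubsection*{Example 1: Boxes and Convex Supports}

Let $\X$ be compact and convex, and let it contain the ball $\mathbb{B}(x,\rho)$. Then
\begin{equation}\label{eq:convex}
\mathbb{B}\big((1-t)z+tx,\;t\rho\big)\subseteq\X\qquad\text{for }z\in\X,\ 0\le t\le1.
\end{equation}
Shrinking a slice towards $x$ by the factor $1-t$ thus leaves only points at distance at least $t\rho$ from the boundary. It removes a fraction at most $dt$ of the volume of the slice, so \eqref{eq:trans} holds at every interior point.

If $\X$ is a box, that is, a product of compact intervals, then $f_s$ and $m_sf_s$ are integrals of $C^2$ functions over a fixed box. Hence $f_s$ is positive, and $f_s$ and $m_s$ are $C^2$, on the support of $X_s$.

\subsubsection*{Example 2: An L-Shaped Support}

Let $X$ be uniform on $([-1,1]\times[0,1])\cup([0,1]\times[1,2])$ and let $x=(0,1/2)$. Half of the slice $z_1=0$ lies on the boundary, so \eqref{eq:trans} fails. For $m(z)=z_2$, the component $m_{\{1\}}$ jumps from $1/2$ to $1$ at zero. Smoothness of $f$ and $m$ therefore need not pass to the components.

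\section{Estimators and Asymptotics}\label{sec:est}

Let $K(u)=\prod_l k(u_l)$ be a product kernel. The local linear estimator $\widehat m(z)$ is the value of $a$ at the minimizer $(a,b)\in\R\times\R^d$ of
\[
\sum_{i=1}^nK\Big(\frac{X_i-z}{h}\Big)\big\{Y_i-a-b^\top(X_i-z)\big\}^2 .
\]
For nonempty $s$, let $\widehat m_s$ be this estimator for the submodel $(X_s,Y)$, with a bandwidth $h_s$ such that $h_s\,n^{1/(4+|s|)}\to1$. We put $h=h_N$ and $\widehat m=\widehat m_N$, and $\widehat m_\emptyset$ is the sample mean of the responses.

\subsection{Component-Based Approach}

The first estimator is $\widehat\phi_j(x)=\sum_s\omega_{j,s}\widehat m_s(x_s)$. All results rest on the following two assumptions, for some $\delta>0$.

\begin{assumption}\label{as:model}
On $\X$, the functions $f$ and $m$ are $C^2$, the density $f$ is bounded above and away from zero, and $\E(|Y|^{2+\delta}\mid X=z)$ is bounded.
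\end{assumption}

\begin{assumption}\label{as:kernel}
The kernel $k$ is a continuous, even probability density with $\mu_2(k)=\int u^2k(u)\,du<\infty$ and $\int k^{2+\delta}<\infty$.
\end{assumption}

Results that involve fits near the boundary require the kernel to see some data there. Given $\eta>0$ and $h$, call $z$ \emph{covered} if there is a cube $Q\subseteq[-1/\eta,1/\eta]^d$ of side $6\eta$ such that $K(u)\ge\eta$ and $f(z+hu)\ge\eta$ for all $u\in Q$.

\begin{assumption}\label{as:support}
The support is compact, and for some $\eta>0$ and all small $h$ each of its points is covered.
\end{assumption}

On a box this follows from Assumptions~\ref{as:model} and~\ref{as:kernel}. Choose a compact interval $J\subset(0,\infty)$ on which $k>0$, and take $Q$ inside the product of the intervals $\pm J$ that point from $z$ to the farther faces. It also holds on a compact convex support if $k(0)>0$, by \eqref{eq:convex} with $t$ a small multiple of $h$. The last assumption is used only for the MISE.

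\begin{assumption}\label{as:tail}
The integrals $\int|u|^3k(u)\,du$ and $\int u^2k(u)^2\,du$ are finite.
\end{assumption}

With a compactly supported kernel, the fit is undefined with positive probability, so the MISE needs a convention. Call events $A_n$ \emph{typical} if they are determined by $X_1,\ldots,X_n$ and $P(A_n^c)\le C\exp(-cn^{4/(4+d)})$. We first state the rates on typical events on which all fits exist. Corollary~\ref{cor:mise} then removes these events.

\begin{proposition}\label{prop:rate}
Let Assumptions~\ref{as:model}--\ref{as:tail} hold for every submodel $(X_s,Y)$, $s\ne\emptyset$. There are typical events $A_n$ such that
\[
\E\Big[\I_{A_n}\int_\X\{\widehat\phi_j(x)-\phi_j(x)\}^2dx\Big]=\mathcal{O}\big(n^{-4/(4+d)}\big).
\]
\end{proposition}

\begin{theorem}\label{thm:comp}
Let Assumptions~\ref{as:model} and~\ref{as:kernel} hold, and let $x$ be an interior point of $\X$ at which $\sigma^2$ is continuous. For every $s\neq\emptyset$, let $f_s$ be bounded and let $f_s$ and $m_s$ be $C^2$ near $x_s$. Then
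\[
\sqrt{nh^d}\,\{\widehat\phi_j(x)-\phi_j(x)\}=\frac{\sqrt{nh^d}}{d}\{\widehat m(x)-m(x)\}+o_p(1)\toL\mathcal{N}\big(B(x),V(x)\big),
\]
where
\[
B(x)=\frac{\mu_2(k)}{2d}\,\Delta m(x),\qquad V(x)=\frac{1}{d^2}\Big(\int k^2\Big)^{d}\,\frac{\sigma^2(x)}{f(x)}.
\]
\end{theorem}

The proofs are in Appendices~\ref{app:rate} and~\ref{app:comp}. Each fit has its own bandwidth, so the fit of highest dimension dominates in both bias and variance.

\subsection{Integration-Based Approach}

As in MKH, the conditional laws are now taken as known, and $\widetilde\phi_j(x)=\sum_s\omega_{j,s}\int\widehat m\,d\nu_s$. Thus
\begin{equation}\label{eq:tilde}
\widetilde\phi_j(x)-\phi_j(x)=\sum_{s\subseteq N}\omega_{j,s}\int(\widehat m-m)\,d\nu_s .
\end{equation}

\begin{theorem}\label{thm:int}
Let Assumptions~\ref{as:model}--\ref{as:support} hold.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{as:tail}, there are typical events $A_n$ such that
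\[
\E\Big[\I_{A_n}\int_\X\{\widetilde\phi_j(x)-\phi_j(x)\}^2dx\Big]=\mathcal{O}\big(n^{-4/(4+d)}\big).
\]
\item[(b)] If $x$ is an interior point with transversal slices at which $\sigma^2$ is continuous, then
\[
\sqrt{nh^d}\,\{\widetilde\phi_j(x)-\phi_j(x)\}\toL\mathcal{N}\big(B_{int}(x),V(x)\big),\qquad
B_{int}(x)=\frac{\mu_2(k)}{2}\sum_{s\subseteq N}\omega_{j,s}\int\Delta m\,d\nu_s .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:int}. Integrating out a coordinate removes one factor of the kernel and multiplies the order of the variance by $h$, whereas the bias is merely averaged. Hence every slice contributes to the bias, and only the point $x$ contributes to the variance.

\begin{corollary}\label{cor:mise}
In Proposition~\ref{prop:rate} and Theorem~\ref{thm:int}(a), the MISE given the design is $\mathcal{O}_p(n^{-4/(4+d)})$. The unconditional MISE is $\mathcal{O}(n^{-4/(4+d)})$ if each local linear fit is clipped to $[-n,n]$ and set to zero where it is undefined. For the Gaussian kernel, which MKH use in their simulations, the unconditional bound holds without any modification.
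\end{corollary}

\begin{remark}\label{rem:compare}
These statements differ from those printed by MKH in the following ways, besides the convention for the MISE.
\begin{enumerate}
\item[(i)] Their factor $\int k^2$ in $V(x)$ is corrected to $\int K^2=(\int k^2)^d$.
\item[(ii)] Their conditional moment bound is read as uniform in $z$, and $\sigma^2$ is continuous at $x$.
\item[(iii)] Regularity of the submodels, which their proof uses, is stated as a hypothesis. So are Assumption~\ref{as:support} and \eqref{eq:trans}. All three are automatic on a box.
\item[(iv)] The rates require Assumption~\ref{as:tail}. The two limit laws hold for every kernel that MKH allow, and $k$ need not be differentiable.
\end{enumerate}
Appendix~\ref{app:counter} shows that none of the hypotheses in (ii)--(iv) can simply be deleted. We do not claim that they are the weakest possible.
\end{remark}

\section{Conclusion}\label{sec:concl}

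The rates and limit laws of both estimators follow from the two inequalities in \eqref{eq:key} below. The first gives the rate. The second replaces the fit by an ordinary average, at a point or along a slice, after which only a mean and a variance remain to be computed. We have not revisited the bootstrap or the additive model of MKH, nor the lower bound of \citet{stone} to which they refer for optimality.

\appendix

\section{Proofs}\label{app:proofs}

Throughout, $n$ is large. We often use that $h^2\sqrt{nh^d}\to1$.

\subsection{The Normal Equations}\label{app:normal}

Let $p(u)=(1,u^\top)^\top$, with coordinates numbered from $0$, and let $e_0=p(0)$. For $z\in\X$ put
\[
U_i=\frac{X_i-z}{h},\qquad r_z(y)=m(y)-m(z)-\nabla m(z)^\top(y-z),\qquad R_i=\varepsilon_i+r_z(X_i),
\]
and define the following functions of $z$:
\[
G=\frac1{nh^d}\sum_{i=1}^nK(U_i)p(U_i)p(U_i)^\top,\qquad
T=\frac1{nh^d}\sum_{i=1}^nK(U_i)p(U_i)R_i,\qquad
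D=Ge_0-f(z)e_0 .
\]
Subtracting the tangent plane of $m$ at $z$ from the responses subtracts it from the fit. Hence $\widehat m(z)-m(z)=\theta_0$, where $G\theta=T$. The first of these equations reads
\[
f(z)\theta_0+D^\top\theta=T_0 .
\]
If $f(z)$ and the smallest eigenvalue of $G$ are at least $c$, then $|\theta|\le C|T|$, and at $z$ we obtain
\begin{equation}\label{eq:key}
|\widehat m-m|\le C|T|,\qquad\qquad \Big|\widehat m-m-\frac{T_0}{f}\Big|\le C|D|\,|T| .
\end{equation}

\begin{lemma}\label{lem:count}
Fix $\eta>0$. There are typical events $A=A_n$ on which the smallest eigenvalue of $G$ is at least $c$ at every covered point.
\end{lemma}

\begin{proof}
Partition $\R^d$ into a grid of cells of side $\eta h$ and put $\pi_n=\eta(\eta h)^d$. Let $A$ be the event that every cell of probability at least $\pi_n$ contains at least $n\pi_n/2$ design points. There are at most $1/\pi_n$ such cells. Chernoff's inequality, $P\{\operatorname{Bin}(n,q)\le nq/2\}\le e^{-nq/8}$, gives $P(A^c)\le\pi_n^{-1}e^{-n\pi_n/8}$. So $A$ is typical.

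Let $z$ be covered by means of the cube $Q$ with centre $a$, and let $v\in\R^{d+1}$. Changing the sign of $v$, assume $v^\top p(a)\ge0$. Divide $Q$ into $3^d$ cubes of side $2\eta$, and let $Q'$ be the corner cube selected by the signs of $v_1,\ldots,v_d$, with zero counted as positive. For $u\in Q'$,
\[
v^\top p(u)\ge v^\top p(a)+\eta\sum_{l=1}^d|v_l|\ge c|v| ,
\]
because $|v_0|\le v^\top p(a)+\eta^{-1}\sum_{l\ge1}|v_l|$. The cube $z+hQ'$ contains a whole cell, and that cell has probability at least $\pi_n$. On $A$, its design points alone give $v^\top Gv\ge(nh^d)^{-1}(n\pi_n/2)\,\eta\,c^2|v|^2=\frac12\eta^{d+2}c^2|v|^2$.
\end{proof}

Now let Assumptions~\ref{as:model}--\ref{as:support} hold. On $A$, the bounds \eqref{eq:key} are valid at all $z\in\X$. By compactness, $|r_z(y)|\le C|y-z|^2$ on $\X$, and so $|R_i|\le C+|\varepsilon_i|$. Put
\[
w_h(u)=|p(u)|\,\I\{h|u|\le\operatorname{diam}\X\},\qquad
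\gamma_h=\int K(u)|u|^2w_h(u)\,du+\Big(\int K^2w_h^2\Big)^{1/2}.
\]
The functions $hw_h$ are uniformly bounded and tend to zero pointwise. Therefore $h\gamma_h\to0$ by dominated convergence. Under Assumption~\ref{as:tail}, $\gamma_h$ itself is bounded.

Both $T$ and $Ge_0$ are averages of independent terms. The substitution $y=z+hu$ gives
\[
|\E T|\le Ch^2\int K(u)|u|^2w_h(u)\,du,\qquad
\|T-\E T\|^2+\|D-\E D\|^2\le\frac{C}{nh^d}\int K^2w_h^2 .
\]
Consequently,
\begin{equation}\label{eq:moment}
\|T\|+\|D-\E D\|\le Ch^2\gamma_h=o(h)\qquad\text{uniformly in }z\in\X .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:rate}}\label{app:rate}

Under Assumption~\ref{as:tail}, the first bound in \eqref{eq:key} and \eqref{eq:moment} give
\begin{equation}\label{eq:risk}
\sup_{z\in\X}\big\|\I_A\{\widehat m(z)-m(z)\}\big\|\le Cn^{-2/(4+d)} .
\end{equation}
Applied to $(X_s,Y)$, this bounds the error of $\widehat m_s$ by $Cn^{-2/(4+|s|)}$, and the sample mean obeys the same bound with $s=\emptyset$. Intersect the finitely many typical events. On the intersection, the triangle inequality bounds the norm of $\widehat\phi_j(x)-\phi_j(x)$ by $Cn^{-2/(4+d)}$ for every $x\in\X$. Square and integrate over $\X$. \qed

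\subsection{One Limit Lemma for All Slices}\label{app:limit}

\begin{lemma}\label{lem:limit}
Let Assumptions~\ref{as:model}--\ref{as:support} hold and let $x$ be an interior point with transversal slices. For every $s\subseteq N$,
\begin{equation}\label{eq:limit}
\sqrt{nh^d}\int(\widehat m-m)\,d\nu_s=\frac{\mu_2(k)}2\int\Delta m\,d\nu_s+Z_s+o_p(1),\qquad \E Z_s^2\le Ch^{d-|s|}.
\end{equation}
If $\sigma^2$ is continuous at $x$, then $Z_N\toL\mathcal{N}(0,d^2V(x))$.
\end{lemma}

\begin{proof}
\emph{Step 1: the remainder.} The density is bounded and Lipschitz on $\X$, and $z+v$ can leave $\X$ only if $z$ is within $|v|$ of the boundary. So \eqref{eq:trans} gives $\int|f(z+v)-f(z)|\,\nu_s(dz)\le C|v|$ for all $v\in\R^d$. Since $\int Kp=e_0$,
\[
\E D=\int K(u)p(u)\{f(z+hu)-f(z)\}\,du,\qquad\text{and hence}\qquad\int|\E D|\,d\nu_s\le Ch .
\]
By the second bound in \eqref{eq:key}, the Cauchy--Schwarz inequality and \eqref{eq:moment},
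\[
\E\Big[\I_A\int\Big|\widehat m-m-\frac{T_0}f\Big|\,d\nu_s\Big]\le C\int\|D\|\,\|T\|\,d\nu_s=\mathcal{O}(h)\,o(h)=o(h^2).
\]
Up to $o_p(h^2)$, the integral $\int(\widehat m-m)\,d\nu_s$ is therefore the average of the independent, identically distributed variables
\[
\xi_i=\int\frac{K(U_i)R_i}{h^df(z)}\,\nu_s(dz).
\]

\emph{Step 2: the mean.} We have
\[
h^{-2}\E\xi_i=\iint K(u)\,\frac{r_z(z+hu)}{h^2}\,\frac{f(z+hu)}{f(z)}\,du\,\nu_s(dz)\longrightarrow\frac{\mu_2(k)}2\int\Delta m\,d\nu_s .
\]
Indeed, the integrand is dominated by $CK(u)|u|^2$. It tends to $\frac12K(u)u^\top\nabla^2m(z)u$ at interior points $z$, which carry all of $\nu_s$ by \eqref{eq:trans}. Finally, $\int K(u)uu^\top du$ is $\mu_2(k)$ times the identity matrix.

\emph{Step 3: the fluctuation.} Put $Z_s=\sum_i\zeta_i$, where $\zeta_i=(h^d/n)^{1/2}(\xi_i-\E\xi_i)$. Recall that $\nu_s(dz)=f(z)\,dz_{-s}/f_s(x_s)$. Each kernel factor with index outside $s$, divided by $h$, integrates to at most one, so
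\[
|\xi_i|\le C(1+|\varepsilon_i|)\prod_{l\in s}\frac1h\,k\Big(\frac{X_{i,l}-x_l}h\Big).
\]
As $f_s$ is bounded, $\E|\xi_i|^q\le Ch^{-(q-1)|s|}$ for $q=2$ and $q=2+\delta$. The case $q=2$ completes the proof of \eqref{eq:limit}.

For $s=N$, dominated convergence gives
\[
n\E\zeta_i^2=\frac1{f(x)^2}\int K(u)^2\big\{(\sigma^2+r_x^2)f\big\}(x+hu)\,du-h^d(\E\xi_i)^2\longrightarrow\frac{\sigma^2(x)}{f(x)}\int K^2=d^2V(x).
\]
The case $q=2+\delta$ gives $n\E|\zeta_i|^{2+\delta}\le C(nh^d)^{-\delta/2}\to0$. By Lyapunov's theorem, these two limits imply $Z_N\toL\mathcal{N}(0,d^2V(x))$. If $V(x)=0$, the first limit suffices.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:comp}}\label{app:comp}

For $s=N$, the proof of Lemma~\ref{lem:limit} involves only the point $z=x$. We check that, besides Assumption~\ref{as:kernel}, it needs only the following: $f$ and $\E(|Y|^{2+\delta}\mid X)$ are bounded, $f(x)>0$, and $f$ and $m$ are $C^2$ near $x$. Under these conditions $x$ is covered, for some $\eta$ and all small $h$. Since $f$ and $m$ are bounded,
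\[
|f(x+v)-f(x)|\le C|v|,\qquad |r_x(y)|\le C\min\{|y-x|^2,\,|y-x|\}.
\]
If $\X$ is bounded, nothing else was used.

If $\X$ is unbounded, split the sums $T$ and $Ge_0$ at $|X_i-x|=1$. For the near parts, all the moment calculations hold with $f(x+hu)\I\{h|u|\le1\}$ in place of $f(x+hu)$ and $1$ in place of $\operatorname{diam}\X$. The far terms satisfy $1<h|U_i|$ and $\E(|R_i|\mid X_i)\le Ch|U_i|$. Put $\tau_h=\int_{h|u|>1}K(u)|u|^2du$, which tends to zero. In expected absolute value, the far terms contribute at most $Ch\tau_h$ to $D$ and $T$, and at most $Ch^2\tau_h$ to $T_0$. Thus $|D||T|=o_p(h^2)$ still holds in \eqref{eq:key}, and $T_0$ differs from its near part by $o_p(h^2)$, as required.

Every submodel $(X_s,Y)$ satisfies these local conditions at $x_s$. The moment bound passes to it by the tower property, and $f_s(x_s)>0$ because $x$ is interior. So \eqref{eq:limit} in dimension $|s|$ gives $\widehat m_s(x_s)-m_s(x_s)=\mathcal{O}_p(n^{-2/(4+|s|)})$, which also holds for $s=\emptyset$. For $s\ne N$ this is $o_p(h^2)$. Only the term with weight $\omega_{j,N}=1/d$ remains, and Lemma~\ref{lem:limit} gives its limit. \qed

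\subsection{Proof of Theorem~\ref{thm:int}}\label{app:int}

(a) The probability measures $\nu_s$ are defined for almost every $x\in\X$. At such $x$, Minkowski's integral inequality, \eqref{eq:tilde} and \eqref{eq:risk} give $\|\I_A\{\widetilde\phi_j(x)-\phi_j(x)\}\|\le Cn^{-2/(4+d)}$, with $C$ independent of $x$. Square and integrate over $\X$.

(b) Insert \eqref{eq:limit} into \eqref{eq:tilde}. Since $Z_s=o_p(1)$ for $s\ne N$, the scaled error equals $B_{int}(x)+Z_N/d+o_p(1)$. \qed

\section{Further Results}\label{app:further}

\subsection{Proof of Corollary~\ref{cor:mise}}

The conditional statement follows from Markov's inequality, because $A_n$ is determined by the design. For the other two, it suffices to prove \eqref{eq:risk} without $\I_A$. Clipping does not increase the error once $n\ge\sup|m|$, and $A^c$ then contributes at most $Cn^2P(A^c)=o(h^4)$ to the mean squared error.

For the Gaussian kernel, write the affine function fitted at $z$ as $y\mapsto b^\top p(y)$, so that $|\widehat m(z)|\le C|b|$. The fit is a weighted projection, and the ratio of any two weights is at most $e^{C/h^2}$. Hence
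\[
\Lambda^2|b|^2\le\sum_i\{b^\top p(X_i)\}^2\le e^{C/h^2}\sum_iY_i^2,\qquad\text{where }\Lambda=\min_{|v|=1}\max_{i\le d+5}|v^\top p(X_i)| .
\]
As $X$ has bounded density and bounded support, $P\{|v^\top p(X)|\le t\}\le Ct$ uniformly over unit vectors $v$. For $t\le1$, a union bound over a $t$-net of the unit sphere with at most $Ct^{-d}$ points gives $P(\Lambda\le t)\le Ct^5$. Thus $\E\Lambda^{-4}<\infty$. Conditioning on the design and applying the Cauchy--Schwarz inequality, we get
\[
\E\{\I_{A^c}\widehat m(z)^2\}\le Cn\,e^{C/h^2}P(A^c)^{1/2}\le Cn\exp(Ch^{-2}-ch^{-4})=o(h^4).
\]
Since $m$ is bounded, this completes the proof. \qed

\subsection{Counterexamples}\label{app:counter}

Each example satisfies Assumptions 1--3 of MKH as printed. Unless stated otherwise, $k$ is smooth and compactly supported, and $\mu_q=\int|u|^qk(u)\,du$.

We use one observation twice. Suppose that $W_n(t)$ converges in probability to a nonzero number for each $t$ in a bounded interval. Then $\int W_n^2\,dt\ge c$ with probability tending to one, by bounded convergence applied to $\min(1,W_n^2)$.

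\paragraph{Moments and continuity.}
Let $X$ be uniform on $[0,1]$ and $Y=\pm X^{-2/3}$ with an independent fair sign, with $Y=0$ at $X=0$. All conditional moments are finite. By the stable limit theorem, $\widehat m_\emptyset$ is of exact order $n^{-1/3}$, whereas the expansion in Theorem~\ref{thm:comp} requires $o_p(n^{-2/5})$. Further, without continuity one could change $\sigma^2(x)$, and hence $V(x)$, without changing the law of the data.

\paragraph{Submodels.}
Take Example 2 with $m(z)=z_2$ and $\varepsilon=0$. The fits $\widehat m$ and $\widehat m_{\{2\}}$ are exact. The weak law of large numbers, applied to the normal equations, gives
\[
\widehat m_{\{1\}}(0)\stackrel{p}{\rightarrow}1-\frac{3\mu_2+\mu_1^2}{2(9\mu_2-\mu_1^2)}\in\Big(\frac34,\frac56\Big).
\]
This is neither of the one-sided limits of $m_{\{1\}}$, so $\widehat\phi_1(x)$ is inconsistent. The limit of $\widehat m_{\{1\}}(th_{\{1\}})$ is continuous in $t$. By the observation, the integrated squared error is at least $cn^{-1/5}$ with probability tending to one.

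\paragraph{Transversality.}
Take Example 2 with $m(z)=z_1^2$ and $\varepsilon=0$, so that $B_{int}(x)=V(x)=0$. In probability, $h^{-2}(\widehat m-m)$ tends to $\mu_2$ at interior points and to $\mu^*=(\mu_2^2-\mu_1\mu_3)/(\mu_2-\mu_1^2)<0$ on $\{0\}\times(1,2)$. Assumption~\ref{as:support} holds on this union of two boxes, so \eqref{eq:risk} allows these limits to be integrated. The scaled error of $\widetilde\phi_1(x)$ therefore tends to $(\mu^*-\mu_2)/4\ne0$.

\paragraph{Covering.}
Let $X$ be uniform on the triangle $0\le3z_2\le z_1\le1$, and let $k$ be supported in $1\le|u|\le2$. At points of the triangle with $z_1<h$, no observation has positive weight, so $\widehat m$ is undefined.

\paragraph{Kernel tails.}
Let $X$ be uniform on $[0,1]$, $Y=X^2$ and $k(u)\propto(1+u^2)^{-13/8}$. At $z=th$ with $0\le t\le1$,
\[
\widehat m(z)-m(z)=h^2\,\frac{S_2^2-S_1S_3}{S_0S_2-S_1^2},\qquad S_q=\frac1{nh}\sum_ik(U_i)U_i^q .
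\]
For $q\le3$, the mean of $S_q$ is $\int_{-t}^{1/h-t}u^qk(u)\,du$, and its variance is at most $C/(nh^2)\to0$. Hence $S_0$, $S_1$, $S_2$, the denominator and $h^{3/4}S_3$ have finite positive limits in probability. So $h^{-5/4}(\widehat m-m)(th)$ has a nonzero limit. By the observation, $\int_0^h(\widehat m-m)^2\ge ch^{7/2}$ with probability tending to one. The errors of $\widehat\phi_1$ and $\widetilde\phi_1$ differ from $\widehat m-m$ by constants of order $\mathcal{O}_p(h^2)$, the latter by Lemma~\ref{lem:limit}. The rate $h^4\sim n^{-4/5}$ thus fails for both estimators.

\end{document}
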